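\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\p}[1]{[#1]}
\newcommand{\msf}{\mathsf}
\newcommand{\mc}{\mathcal}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\Occ}{\mathrm{Occ}}
\newcommand{\Neq}{\mathrm{Neq}}
\newcommand{\Rig}{\mathrm{Rig}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\mainmatter

\title{Exponential Speed-up and Lower Bounds for Public Announcement Logic over K and KT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Speed-up and Lower Bounds for Public Announcement Logic}
\institute{}
\maketitle

\begin{abstract}
Public announcement logic ($\msf{PAL}$) can be axiomatized with a composition axiom or with a necessitation rule for announcements. We study the size of its proofs, counting repeated subformulas under the same announcements once. Over $\msf{K}$, $\msf{KT}$, $\msf{K4}$ and $\msf{S4}$, the rule shortens proofs exponentially, even for announcement-free theorems. Our main result is an unconditional exponential lower bound, over $\msf{K}$ and $\msf{KT}$, for proofs that may use the rule. Over these two logics, the system with the rule lies strictly between extended Frege and substitution Frege. Over multi-agent $\msf{S5}$, the rule can be eliminated at polynomial cost.
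\end{abstract}

\section{Introduction}

Public announcement logic ($\msf{PAL}$), which goes back to Plaza \cite{Plaza}, adds to epistemic logic ($\msf{EL}$) formulas $\p{\varphi}\psi$, saying that $\psi$ holds once the states falsifying $\varphi$ are deleted. Reduction axioms translate $\msf{PAL}$ into $\msf{EL}$, so announcements add no expressive power. They do make some formulas exponentially shorter \cite{Lutz,French}.

Do they also make proofs shorter? Wu, van Ditmarsch and Chen \cite{Wu} consider this question for their labelled sequent calculus $G_\msf{PAL}$. They find that announcements never lower the height of a derivation, since the rules for announcements only carry out the translation. Their calculus follows the axiomatization in which successive announcements are merged by a \emph{composition axiom} \cite{DEL}. Another standard axiomatization uses instead the rule of \emph{announcement necessitation}: from $\psi$ infer $\p{\varphi}\psi$ (see \cite{BMS,WangCao}). This rule allows a lemma to be proved once and then used in exponentially many restrictions of a model.

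For proofs without announcements, Hrube\v{s} \cite{Hrubes07,Hrubes09} obtained exponential lower bounds on the number of lines, and hence for extended Frege systems, over logics such as $\msf{K}$ and $\msf{S4}$. Je\v{r}\'abek \cite{Jerabek09} showed that such formulas become easy in substitution Frege systems. We know of no earlier work that locates announcement necessitation on this scale, or that proves a superpolynomial lower bound in its presence.

In this paper, we construct announcement-free theorems $A_\ell$ and $B_\ell$ of $\msf{K}$, of length polynomial in $\ell$, and prove the following. The \emph{size} of a proof counts repeated subformulas under the same announcements once.
\begin{enumerate}
\item With announcement necessitation, $A_\ell$ has proofs with polynomially many symbols. Without it, $A_\ell$ needs more than $2^\ell$ lines, even over $\msf{S4}$ (Theorems \ref{thm:upper} and \ref{thm:speed}).
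\item Over $\msf{K}$ and $\msf{KT}$, proofs of $B_\ell$ have size more than $2^\ell$ even if they use both the rule and the composition axiom. Without that axiom, the bound holds for the number of lines (Theorem \ref{thm:main}). This is our main result.
\item Substitution simulates the rule and gives short proofs of $B_\ell$ (Corollary \ref{cor:between}). Over $\msf{KB}$, $\msf{KTB}$ and $\msf{S5}$, the rule saves at most a polynomial in size (Theorem \ref{thm:sym}). The latter uses a simulation due to Je\v{r}\'abek.
\end{enumerate}
The formula $B_\ell$ is a substitution instance of $A_\ell$. It is well known that $\msf{PAL}$ is not closed under substitution. Our results show that on the announcement-free fragment over $\msf{K}$ and $\msf{KT}$, where substitution does preserve theorems, it can still increase the size of their proofs exponentially.

The paper has the following plan. Section 2 fixes the proof systems. Section 3 gives the short proofs of $A_\ell$. Section 4 develops a method for lower bounds, and Section 5 applies it to announcement necessitation. Section 6 contains the simulations. Section 7 discusses related work and open questions.

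\section{Preliminaries}

\subsection{$\msf{EL}$ and $\msf{PAL}$}

Fix a finite nonempty set $\msf{Ag}$ of agents. The language $\mc{L}_\msf{PAL}$ is given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\land\varphi \mid \varphi\to\varphi \mid K_a\varphi \mid \p{\varphi}\varphi
\]
for variables $p$ and $a\in\msf{Ag}$, and $\mc{L}_\msf{EL}$ is its announcement-free part. We treat $\lor,\leftrightarrow,\top,\bot$ as abbreviations, the last two built from a reserved variable.

Formulas are interpreted in Kripke models. We write $\mc{M}^\varphi$ for the possibly empty restriction of $\mc{M}$ to the states satisfying $\varphi$, and
\[
\mc{M},w\Vdash\p{\varphi}\psi \quad\text{iff}\quad \mc{M},w\Vdash\varphi \text{ implies } \mc{M}^\varphi,w\Vdash\psi .
\]
For a list $\alpha$ of formulas, $\mc{M}^\alpha$ is the result of the successive restrictions. The empty list is $\epsilon$. We have $(\mc{M}^\varphi)^\psi=\mc{M}^{\varphi\land\p{\varphi}\psi}$. Every formula is equivalent to an $\mc{L}_\msf{EL}$-formula, so truth is invariant under generated submodels and bounded morphisms.

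The \emph{base logic} $L$ is one of $\msf{K}$, $\msf{KT}$, $\msf{K4}$, $\msf{S4}$, $\msf{KB}$, $\msf{KTB}$, $\msf{S5}$, the same for all agents. In each case the models of $L$ are closed under restriction.

\subsection{Proof systems}

\begin{defn}
The system $F_L$, in the language $\mc{L}_\msf{EL}$, has a finite complete set of propositional axiom schemas, the schema
\[
\mathrm{(K)}\quad K_a(\varphi\to\psi)\to(K_a\varphi\to K_a\psi),
\]
the schemas among $\mathrm{(T)}$, $\mathrm{(4)}$, $\mathrm{(B)}$, $\mathrm{(5)}$ that define $L$, modus ponens $\mathrm{(MP)}$, and the rule $\mathrm{(GK)}$: from $\varphi$ infer $K_a\varphi$. The system $SF_L$ adds the rule $\mathrm{(Sub)}$: from $\varphi$ infer any substitution instance of $\varphi$.

The system $H_L$ is $F_L$ in the language $\mc{L}_\msf{PAL}$ together with:
\[
\begin{array}{ll}
\mathrm{(R1)}& \p{\varphi}p\leftrightarrow(\varphi\to p)\\
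\mathrm{(R2)}& \p{\varphi}\neg\psi\leftrightarrow(\varphi\to\neg\p{\varphi}\psi)\\
\mathrm{(R3)}& \p{\varphi}(\psi\land\chi)\leftrightarrow(\p{\varphi}\psi\land\p{\varphi}\chi)\\
\mathrm{(R4)}& \p{\varphi}(\psi\to\chi)\leftrightarrow(\p{\varphi}\psi\to\p{\varphi}\chi)\\
\mathrm{(R5)}& \p{\varphi}K_a\psi\leftrightarrow(\varphi\to K_a\p{\varphi}\psi)\\
\mathrm{(R6)}& \p{\varphi}\p{\psi}\chi\leftrightarrow\p{\varphi\land\p{\varphi}\psi}\chi
\end{array}
\]
The system $H^!_L$ adds to $H_L$ the rule $\mathrm{(G!)}$: from $\psi$ infer $\p{\varphi}\psi$.
\end{defn}

All four systems are sound and complete for the models of $L$ in their languages. The system $H^!_L$ remains complete without the composition axiom (R6), since (R4) and (G!) allow announcements to be reduced from the inside out (cf.\ \cite{WangCao}). The axiomatization used in \cite{Wu} is $H_\msf{S5}$, except that it admits every instance of a tautology as an axiom. Our lower bounds also hold under that convention.

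A proof is a sequence of distinct formulas, its \emph{lines}, and a line may be used many times. The \emph{length} of a proof is its number of symbols.

\begin{defn}
$\Occ(\varphi)$ is the least set of pairs containing $(\epsilon,\varphi)$ such that:
\begin{enumerate}
\item if it contains $(\alpha,\p{\psi}\chi)$, then it contains $(\alpha,\psi)$ and $(\alpha\psi,\chi)$;
\item if it contains $(\alpha,\chi)$ for $\chi$ of any other form, then it contains $(\alpha,\chi')$ for each immediate subformula $\chi'$ of $\chi$.
\end{enumerate}
The \emph{size} of a proof is the cardinality of the union of $\Occ(\varphi)$ over its lines $\varphi$.
\end{defn}

Size lies between the number of lines and the length. For announcement-free proofs it is the number of distinct subformulas. Thus $F_L$ measured by size is the circuit Frege system for $L$, which is polynomially equivalent to extended Frege (see \cite{Jerabek09,Jerabek23}), and $SF_L$ is substitution Frege with the same sharing.

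We use two standard facts without comment. An instance of a fixed theorem or derived rule of $F_L$ costs $O(1)$ lines. Replacing variables of an $\mc{L}_\msf{EL}$-formula in two provably equivalent ways gives provably equivalent results, at a cost of $O(1)$ lines per distinct subformula.

\section{Short proofs with announcements}

From now on $\ell\ge128$ is a power of two, and
\[
k=4\ell^2,\qquad n=\ell^6,\qquad m=n\log_2k,\qquad Z=\{0,1\}^m .
\]
The numbers $i<n$ are called \emph{vertices}. We split $z\in Z$ into $n$ blocks $z_i$ of $\log_2k$ bits, and so regard $z$ as a colouring of the vertices with $k$ colours.

Fix an agent $a$ and a variable $e$. Write $K$ for $K_a$, $\hat K$ for $\neg K\neg$, and $\Box\chi$ for $K(e\to\chi)$. Let $\bar p=(p_v)_{v<m}$, and let $\Neq_{ij}(\bar p)$ be the disjunction saying that blocks $i$ and $j$ of $\bar p$ differ in some position.

\begin{defn}
$A_\ell$ is the formula $\neg e\land\gamma\to\Box\bot$, where\footnote{This is a variant of the clique--colouring formulas of Hrube\v{s} \cite{Hrubes07}.}
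\[
\gamma=\bigwedge_{c\le k}\bigvee_{i<n}q_{ci}\ \land
\bigwedge_{c<c'\le k}\ \bigwedge_{i,j<n}\bigl(q_{ci}\land q_{c'j}\to\Box\Neq_{ij}(\bar p)\bigr).
\]
\end{defn}

The formula $\gamma$ selects $k+1$ vertices and says that every accessible $e$-state gives them different colours. If all these states agree on $\bar p$, the pigeonhole principle can be applied at the current state. Announcements let us reduce to this case one variable at a time.

\begin{thm}\label{thm:upper}
$A_\ell$ has an $H^!_\msf{K}$-proof of length $\ell^{O(1)}$ that does not use $\mathrm{(R6)}$. Its announcements are not nested, and have the form $e\to p_v$ or $e\to\neg p_v$.
\end{thm}

\begin{proof}
Let $\Rig_t=\bigwedge_{t\le v<m}(\Box p_v\lor\Box\neg p_v)$. We derive $\Rig_t\to A_\ell$ for $t=0,\ldots,m$, adding polynomially many symbols at each stage. This suffices because $\Rig_m=\top$.

For $t=0$, let $\bar d=(\Box p_v)_{v<m}$. By induction on a propositional formula $\theta$ we obtain proofs of polynomial length of
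\[
\Rig_0\to\bigl(\theta(\bar d)\to\Box\theta(\bar p)\bigr)\land\bigl(\neg\theta(\bar d)\to\Box\neg\theta(\bar p)\bigr).
\]
Hence $\Rig_0\land\neg\Box\bot$ provably implies $\Box\Neq_{ij}(\bar p)\to\Neq_{ij}(\bar d)$. For $c\le k$ and a colour $b$, let $\pi_{cb}$ be the disjunction over $i<n$ of ``$q_{ci}$, and block $i$ of $\bar d$ equals $b$''. From $\Rig_0\land\neg\Box\bot\land\gamma$ we now get, by propositional reasoning, all formulas $\bigvee_b\pi_{cb}$ and all formulas $\neg(\pi_{cb}\land\pi_{c'b})$ with $c<c'$. They contradict an instance of the pigeonhole principle for $k+1$ pigeons and $k$ holes, which has Frege proofs of length $k^{O(1)}$ by Buss \cite{Buss}.

Suppose that $\Rig_t\to A_\ell$ has been derived. Let $\lambda\in\{p_t,\neg p_t\}$ and $\varphi=e\to\lambda$. By (G!) we get $\p{\varphi}(\Rig_t\to A_\ell)$. Now $\neg e$ implies $\varphi$. Under the assumption $\varphi$, axioms (R1--4) move $\p{\varphi}$ through the Boolean connectives and remove it from variables. Under the same assumption, for propositional $\theta$, axioms (R1--5) make the following equivalent:
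\[
\p{\varphi}\Box\theta,\qquad K\p{\varphi}(e\to\theta),\qquad K(\varphi\to(e\to\theta)),\qquad \Box(\lambda\to\theta).
\]
So $\neg e$ provably implies the result of replacing each $\Box\theta$ in $\Rig_t\to A_\ell$ by $\Box(\lambda\to\theta)$. The conjunct of $\Rig_t$ for $p_t$ then has the provable disjunct $\Box(\lambda\to\lambda)$. In $\Rig_{t+1}$ and $\gamma$, each $\Box\theta$ occurs positively, and it implies $\Box(\lambda\to\theta)$. Therefore we obtain
\[
\Rig_{t+1}\land\neg e\land\gamma\to\Box(\lambda\to\bot).
\]
The two choices of $\lambda$ together give $\Rig_{t+1}\to A_\ell$. \qed
\end{proof}

\section{Virtual states}

To rule out a small proof, we construct an object that satisfies all its lines but falsifies its conclusion. The object behaves like a state, except that its set of successors is replaced by a family $\mc{D}$ of sets: a formula is considered possible if its extension belongs to $\mc{D}$. At a real state, a possible union always has a possible member. We first show that this can be arranged for $2^\ell$ unions, each with arbitrarily many members, if the members reveal little about a colouring.

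\begin{defn}
A \emph{sample} is a finite probability space $(U,\mu)$ with a map $\omega:U\to Z$ such that $\mu(\omega^{-1}(z))\le2^{\ell+1-m}$ for all $z$. A partition $\mc{P}$ of $U$ is \emph{blind} if
\[
\sum_{P\in\mc{P}}\ \max_{z\in Z}\mu\bigl(P\cap\omega^{-1}(z)\bigr)\le2^{14\ell-m}.
\]
A \emph{test} is a pair $(X,\mc{P})$, where $\mc{P}$ is blind and $X$ is a union of cells of $\mc{P}$.
\end{defn}

The sum is the best probability of guessing $\omega(u)$ from the cell of $u$. Every partition with at most four cells is blind.

A \emph{sunflower} is a family of sets whose pairwise intersections all equal one set, its \emph{core}. By Erd\H{o}s and Rado \cite{ER}, any family of more than $t!(r-1)^t$ sets of cardinality $t$ includes a sunflower with $r$ members.\footnote{Our use of sunflowers and random colourings comes from the approximation method of Razborov \cite{Razborov} and Alon and Boppana \cite{AB}.}

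\begin{lem}\label{lem:tests}
For any sample and any family of at most $2^\ell$ tests, there are a set $C$ of $k+1$ vertices and a family $\mc{D}$ of subsets of $U$ such that:
\begin{enumerate}
\item[\textup{(D1)}] $\mc{D}$ is closed under supersets, $U\in\mc{D}$ and $\emptyset\notin\mc{D}$;
\item[\textup{(D2)}] $\{u\mid\omega(u)_i=\omega(u)_j\}\notin\mc{D}$ for all distinct $i,j\in C$;
\item[\textup{(D3)}] if $(X,\mc{P})$ is in the family and $X\in\mc{D}$, then some cell $P\subseteq X$ of $\mc{P}$ is in $\mc{D}$.
\end{enumerate}
\end{lem}

\begin{proof}
A \emph{cell} will mean a cell of $\{U\}$ or of a partition occurring in the tests. These are at most $2^{\ell+1}$ partitions, all blind. For a set $I$ of vertices, let $U_I$ be the set of $u$ such that $\omega(u)$ is injective on $I$.

\emph{Step 1: removing small sets.} Start with $U'=U$. As long as there are a cell $P$ and a set $I$ with $|I|\le2\ell$ such that
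\[
0<|\omega(P\cap U'\cap U_I)|\le2^{m-\ell^2},
\]
remove $P\cap U'\cap U_I$ from $U'$. Each pair $(P,I)$ is used at most once, and it removes measure at most $2^{m-\ell^2}\max_z\mu(P\cap\omega^{-1}(z))$. There are at most $n^{2\ell}$ sets $I$. By blindness, the total measure removed is at most
\[
2^{\ell+1}\cdot n^{2\ell}\cdot2^{14\ell-\ell^2}=2^{15\ell+1+12\ell\log_2\ell-\ell^2}<1 .
\]
So the final set $U'$ is nonempty. Say that $I$ \emph{kills} $X\subseteq U$ if $X\cap U'\cap U_I=\emptyset$. Then every superset of $I$ kills $X$ too.

\emph{Step 2: counting.} Suppose that $|I|\le\ell$ and that $I$ does not kill the cell $P$. Let $\mc{J}(P,I)$ consist of the inclusion-minimal sets $J$ such that $|J|\le\ell$ and $I\cup J$ kills $P$. They are nonempty and disjoint from $I$.

Assume that $J_1,\ldots,J_{\ell^2}\in\mc{J}(P,I)$ form a sunflower with core $J_0$. By minimality, $I\cup J_0$ does not kill $P$. By Step 1, the set $Y=\omega(P\cap U'\cap U_{I\cup J_0})$ has more than $2^{m-\ell^2}$ elements. Every $z\in Y$ is injective on $I\cup J_0$, but on no $I\cup J_i$ with $i\ge1$.

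Now choose $z\in Z$ uniformly and condition on any injective colouring of $I\cup J_0$. The events that $z$ is not injective on $I\cup J_i$ are then independent, and each has probability at most $\binom{2\ell}{2}/k\le1/2$. Hence $|Y|\le2^{m-\ell^2}$, a contradiction. It follows that $\mc{J}(P,I)$ has at most $\ell^{3t}$ members of cardinality $t$.

\emph{Step 3: choosing $C$.} Choose $C$ uniformly among the sets of $k+1$ vertices. It includes a given set of $t$ vertices with probability at most $((k+1)/n)^t\le(4\ell^3)^{-t}$. Put
\[
\mc{D}=\{X\subseteq U\mid\text{no } I\subseteq C \text{ with } |I|\le\ell \text{ kills } X\}.
\]
This family is closed under supersets and omits $\emptyset$. It satisfies (D2), by taking $I=\{i,j\}$. If $U\notin\mc{D}$, then $C$ includes a member of $\mc{J}(U,\emptyset)$. This has probability at most $\sum_{t\ge1}4^{-t}=1/3$.

For each test $(X,\mc{P})$ we build a tree of vertex sets, independently of $C$. The root is $\emptyset$. If a node $I$ has $|I|\le\ell$ and does not kill $X$, fix a cell $P_I\subseteq X$ of $\mc{P}$ not killed by $I$, and give $I$ the children $I\cup J$ for $J\in\mc{J}(P_I,I)$. All other nodes are leaves. There are $2^{t-1}$ ways to write $t\ge 1$ as an ordered sum of positive integers, so at most $2^{t-1}\ell^{3t}$ nodes have cardinality $t$. Thus $C$ includes a node of cardinality greater than $\ell$ with probability at most
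\[
\sum_{t>\ell}2^{t-1}4^{-t}=2^{-\ell-1}.
\]

Suppose that (D3) fails for this test, and let $I\subseteq C$ be a node with $|I|\le\ell$. Since $X\in\mc{D}$, the cell $P_I$ is defined. Since $P_I\notin\mc{D}$, it is killed by some $J'\subseteq C$ with $|J'|\le\ell$, and $J'$ includes a member of $\mc{J}(P_I,I)$. So $I$ has a strictly larger child included in $C$. Starting from the root, we reach a node of cardinality greater than $\ell$ included in $C$.

Altogether, $C$ fails with probability at most $1/3+2^\ell\cdot2^{-\ell-1}<1$. \qed
\end{proof}

\begin{defn}
Let $\sigma$ be a substitution that changes only the variables $\bar p$. A \emph{$\sigma$-realization} of a sample is a reflexive model $\mc{M}$, in which all agents have the same relation and $e$ is globally true, together with states $w_u$ for $u\in U$ such that $\mc{M},w_u\Vdash\sigma(p_v)$ iff bit $v$ of $\omega(u)$ is $1$.

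For a restriction $\mc{N}$ of $\mc{M}$, let
\[
X(\mc{N},\chi)=\{u\in U\mid w_u\text{ is in }\mc{N}\text{ and }\mc{N},w_u\nVdash\chi\}.
\]
The \emph{test of the axiom} $K_b(\varphi\to\psi)\to(K_b\varphi\to K_b\psi)$ consists of $X(\mc{M},\psi)$ and the partition of $U$ by the truth values of $\varphi$ and $\psi$ at $w_u$ in $\mc{M}$.
\end{defn}

Directly from the semantics we have
\begin{equation}\label{eq:X}
X(\mc{N},\p{\varphi}\chi)=X(\mc{N}^\varphi,\chi).
\end{equation}

Let $C=\{i_0,\ldots,i_k\}$ and $\mc{D}$ be given by Lemma \ref{lem:tests}, and let $\nu$ be the assignment that makes exactly the variables $q_{ci_c}$ true. We define $\mc{N}\rhd\chi$, read ``$\chi$ holds at the virtual state over $\mc{N}$'', by recursion on $\chi$ for all restrictions $\mc{N}$ of $\mc{M}$. The Boolean clauses are classical, and
\[
\begin{array}{lll}
\mc{N}\rhd p &\text{ iff }& \nu(p)=1,\\
\mc{N}\rhd K_b\chi &\text{ iff }& \mc{N}\rhd\chi\text{ and }X(\mc{N},\chi)\notin\mc{D},\\
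\mc{N}\rhd\p{\varphi}\chi &\text{ iff }& \mc{N}\rhd\varphi\text{ implies }\mc{N}^\varphi\rhd\chi .
\end{array}
\]

\begin{lem}\label{lem:virtual}
The set $\{\chi\mid\mc{M}\rhd\chi\}$
\begin{enumerate}
\item contains all instances of tautologies, of $\mathrm{(T)}$, and of $\mathrm{(R1)}$--$\mathrm{(R6)}$;
\item contains every instance of $\mathrm{(K)}$ whose test is in the given family;
\item is closed under $\mathrm{(MP)}$, and under $\mathrm{(GK)}$ for premises globally true in $\mc{M}$;
\item does not contain $\sigma(A_\ell)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Tautologies, (T) and (R1--4) follow from the clauses. For (R5) use (\ref{eq:X}), and for (R6) use $(\mc{M}^\varphi)^\psi=\mc{M}^{\varphi\land\p{\varphi}\psi}$.

(2) Let $\mc{M}\rhd K_b(\varphi\to\psi)$ and $\mc{M}\rhd K_b\varphi$. Then $\mc{M}\rhd\psi$. Each cell of the test that lies in $X(\mc{M},\psi)$ is included in $X(\mc{M},\varphi)$ or in $X(\mc{M},\varphi\to\psi)$, so it is not in $\mc{D}$. By (D3), $X(\mc{M},\psi)\notin\mc{D}$.

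(3) The case of (MP) is clear. If $\chi$ is globally true, then $X(\mc{M},\chi)=\emptyset\notin\mc{D}$.

(4) Since $e$ is false under $\nu$ and true throughout $\mc{M}$, we have $\mc{M}\rhd\Box\chi$ iff $X(\mc{M},\chi)\notin\mc{D}$. So $\mc{M}\rhd\neg e\land\sigma(\gamma)$ by (D2), whereas $\Box\bot$ fails because $U\in\mc{D}$. \qed
\end{proof}

As a first application we obtain a bound of Hrube\v{s}'s type for $A_\ell$, and with it the speed-up.

\begin{thm}\label{thm:speed}
Every $H_\msf{S4}$-proof of $A_\ell$ has more than $2^\ell$ lines. Hence, for $L\in\{\msf{K},\msf{KT},\msf{K4},\msf{S4}\}$, the system $H^!_L$ has exponential speed-up over $H_L$ and $F_L$ on announcement-free formulas, even without $\mathrm{(R6)}$.
\end{thm}

\begin{proof}
Let $U=Z$ with the uniform measure, and let $\omega$ and $\sigma$ be identities. Let $\mc{M}$ have the states $w_z=z$ and the identity relation, with $e$ true everywhere and $\bar p$ given by $z$. For a proof with at most $2^\ell$ lines, apply Lemma \ref{lem:tests} to the tests of its (K) axioms. Instances of (4) hold at the virtual state, since $X(\mc{M},K_b\chi)=X(\mc{M},\chi)$. All lines are globally true in $\mc{M}$ by soundness. By Lemma \ref{lem:virtual}, all lines hold at the virtual state, and $A_\ell$ is not among them. The second claim follows from Theorem \ref{thm:upper}. \qed
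\end{proof}

\section{A lower bound for announcement necessitation}

The proof in Section 3 works because deleting some states leaves the colourings at the other states unchanged. We now replace each $p_v$ by a formula that reads its value as the parity of $2^\ell$ distant bits. Given a small proof, we shall build a model in which each of its announcements either deletes nothing, or deletes one of the summands and so hides the colouring.

\begin{defn}
Let $f,g,h$ be new variables, and put
\begin{align*}
\delta_0(p)&= g\leftrightarrow\bigl((f\land\hat K(\neg f\land p))\lor(\neg f\land\hat K(f\land p))\bigr),\\
\delta_{j+1}(p)&=\hat K\bigl(\neg h\land K(h\to\delta_j(p))\bigr).
\end{align*}
Let $\sigma_\ell(p_v)=\delta_\ell(p_v)$ for $v<m$, and let $B_\ell=\sigma_\ell(A_\ell)$.
\end{defn}

The formula $\delta_\ell(p)$ has length $O(\ell)$. So $B_\ell$ is an announcement-free theorem of $\msf{K}$ of length $\ell^{O(1)}$. Call $\varphi$ \emph{effective} in $\mc{M}$ if it is false at some state of $\mc{M}$.

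\begin{lem}\label{lem:hide}
Let $\Phi$ be a set of at most $2^\ell$ formulas of $\mc{L}_\msf{PAL}$. There are a sample and a $\sigma_\ell$-realization $\mc{M}$ of it with the following property. For every $\varphi\in\Phi$ effective in $\mc{M}$, there is a blind partition $\mc{P}_\varphi$ such that $X(\mc{M}^{\varphi\alpha},\chi)$ is a union of cells of $\mc{P}_\varphi$ for all $\alpha$ and $\chi$.
\end{lem}

\begin{proof}
\emph{Step 1: the model.} Define a model $\mc{W}$ inductively. Its states are the triples $(x,\tau,S)$, where $x\in Z$ is the \emph{label}, $\tau\in\{0,1\}^3$ is the \emph{tag}, and $S$ is a finite set of previously defined states. For every agent, $(x,\tau,S)$ sees exactly itself and the members of $S$. The label gives the values of $\bar p$, and the tag gives those of $f,g,h$. The variable $e$ is true, and all remaining variables are false.

For each pair $(\tau,S)$ we define $T(\tau,S)\subseteq Z$. Start with $T=Z$. As long as there is $\varphi\in\Phi$ for which
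\[
\{x\in T\mid\mc{W},(x,\tau,S)\nVdash\varphi\}
\]
is nonempty and has fewer than $2^{m-\ell-1}$ elements, remove that set from $T$. Each $\varphi$ is used at most once, so the final set satisfies $|T(\tau,S)|\ge2^{m-1}$.

Let $\mc{M}$ be the least submodel of $\mc{W}$ that contains $(x,\tau,S)$ whenever it contains all members of $S$ and $x\in T(\tau,S)$. It is a generated submodel, so truth in $\mc{M}$ agrees with truth in $\mc{W}$. If $\varphi\in\Phi$ fails at a state $(x,\tau,S)$ of $\mc{M}$, then it fails at $(x',\tau,S)$ for at least $2^{m-\ell-1}$ labels $x'\in T(\tau,S)$.

We can therefore choose, for each string $\beta\in\{0,1\}^\ell$, a tag $\tau_\beta$, a finite set $S_\beta$ of states of $\mc{M}$, and a set $Y_\beta\subseteq T(\tau_\beta,S_\beta)$ with $|Y_\beta|\ge2^{m-\ell-1}$, so that:
\begin{itemize}
\item[$(\dagger)$] for every effective $\varphi\in\Phi$ there is $\beta$ such that $\varphi$ fails at $(x,\tau_\beta,S_\beta)$ for all $x\in Y_\beta$.
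\end{itemize}
For the strings not needed in $(\dagger)$, take any $\tau_\beta$, with $S_\beta=\emptyset$ and $Y_\beta=T(\tau_\beta,\emptyset)$.

\emph{Step 2: the sample.} Consider the following acyclic graph with tagged nodes. Here $\beta$ ranges over binary strings and $b,b_0,b_1$ over bits. Unspecified tag bits are $0$.
\begin{itemize}
\item For $|\beta|=\ell$ there is an \emph{input node} $\beta$, with tag $\tau_\beta$ and no children.
\item For $|\beta|\le\ell$ there are \emph{value nodes} $(\beta,b)$, with $h=1$ and $g=b$. If $|\beta|=\ell$, the only child of $(\beta,b)$ is the input node $\beta$, and the two nodes have opposite values of $f$. Otherwise its children are the nodes $(\beta,b_0,b_1)$ with $b_0\oplus b_1=b$.
\item For $|\beta|<\ell$ there are \emph{pair nodes} $(\beta,b_0,b_1)$, with $h=0$ and with children $(\beta0,b_0)$ and $(\beta1,b_1)$.
\end{itemize}
We randomly assign labels and states of $\mc{M}$ to the nodes, children first. The input nodes independently receive uniform labels $x_\beta\in Y_\beta$, and the states $(x_\beta,\tau_\beta,S_\beta)$. Consider any other node, with tag $\tau$, and let $S$ be the set of states of its children. Using fresh randomness, it receives a uniform label $x\in T(\tau,S)$ and the state $(x,\tau,S)$.

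Let $(U,\mu)$ be the resulting space of labellings. Let $w_u$ be the state of the node $(\epsilon,1)$, and let $\omega(u)$ be the bitwise sum modulo $2$ of all input labels. Conditioning on all input labels but one gives $\mu(\omega^{-1}(z))\le2^{\ell+1-m}$. So this is a sample.

Let $y_\beta$ be the sum of the labels of the input nodes extending $\beta$. We claim that, for $|\beta|=\ell-j$, the formula $\delta_j(p_v)$ holds at the state of $(\beta,b)$ iff bit $v$ of $y_\beta$ is $b$. For $j=0$, this holds because the only visible state with the opposite value of $f$ is the input state. For $j>0$, the variable $h$ excludes the reflexive loops. By induction, the formula then says that for some $b_0\oplus b_1=b$, bit $v$ of $y_{\beta0}$ is $b_0$ and bit $v$ of $y_{\beta1}$ is $b_1$. This proves the claim. Its case $j=\ell$ shows that we have a $\sigma_\ell$-realization.

\emph{Step 3: the partitions.} Fix an effective $\varphi\in\Phi$, and take $\beta$ as in $(\dagger)$. Call a node \emph{upper} if it is a proper ancestor of the input node $\beta$. There are two value nodes for $\beta$ and six nodes for each proper prefix of $\beta$, so there are $6\ell+2$ upper nodes. Call a node \emph{lateral} if it is neither upper nor the input node $\beta$. Children of lateral nodes are lateral.

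Two labellings belong to the same cell of $\mc{P}_\varphi$ if they agree on
\begin{itemize}
\item the labels of all lateral and upper nodes, and
\item the truth value of $\varphi$ at the state of each upper node.
\end{itemize}
Within a cell, $\omega(u)$ determines $x_\beta$ and hence $u$. So the sum in the definition of blindness equals $\sum_{P}\max_{u\in P}\mu(u)$. Let $\mu_0$ be the distribution of the lateral labels. A labelling with lateral part $u_0$ has probability at most
\[
\mu_0(u_0)\cdot2^{\ell+1-m}\cdot(2^{1-m})^{6\ell+2},
\]
and at most $(2^{m+1})^{6\ell+2}$ cells have lateral part $u_0$. Summing over $u_0$ gives
\[
\sum_{P}\max_{u\in P}\mu(u)\le2^{\ell+1-m}\cdot4^{6\ell+2}=2^{13\ell+5-m}.
\]
Thus $\mc{P}_\varphi$ is blind.

For a state $w=(x,\tau,S)$ of $\mc{M}^\varphi$, define recursively
\[
w^\varphi=\bigl(x,\tau,\{w_1^\varphi\mid w_1\in S\text{ and }\mc{M},w_1\Vdash\varphi\}\bigr).
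\]
The map $w\mapsto w^\varphi$ is a bounded morphism from $\mc{M}^\varphi$ to $\mc{W}$.

For every node, the cell of $u$ determines whether its state $w$ satisfies $\varphi$ and, if it does, determines $w^\varphi$. Indeed, at a lateral node the cell determines $w$ itself. At the input node $\beta$ the formula $\varphi$ always fails. At an upper node, the tag is fixed and the cell records the label and the truth value of $\varphi$, so the assertion follows from the assertion for the children.

Applying this to $(\epsilon,1)$, we see that every $X(\mc{M}^\varphi,\chi)$ is a union of cells. By (\ref{eq:X}), so is every $X(\mc{M}^{\varphi\alpha},\chi)$. \qed
\end{proof}

We can now prove the main theorem. After an effective announcement, the virtual state will agree with a real state on all relevant formulas, and at a real state the premise of (G!) holds by soundness.

\begin{thm}\label{thm:main}
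Let $L\in\{\msf{K},\msf{KT}\}$.
\begin{enumerate}
\item Every $H^!_L$-proof of $B_\ell$ has size greater than $2^\ell$.
\item Every $H^!_L$-proof of $B_\ell$ that does not use $\mathrm{(R6)}$ has more than $2^\ell$ lines.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to treat $\msf{KT}$. All lines of a proof are then valid on reflexive models.

(1) Suppose that there is a proof of size at most $2^\ell$. Let $\Phi$ consist of the formulas $\varphi$ such that some line $\p{\varphi}\psi$ is inferred by (G!). Apply Lemma \ref{lem:hide} to $\Phi$, and take the following tests:
\begin{itemize}
\item the test of each (K) axiom in the proof;
\item the test $(X(\mc{M}^{\varphi\alpha},\chi),\mc{P}_\varphi)$, whenever $\p{\varphi}\psi$ is inferred by (G!), $\varphi$ is effective, and $(\alpha,K_b\chi)\in\Occ(\psi)$.
\end{itemize}
A test of the first kind is determined by a pair $(\epsilon,\theta)$ with $\theta$ a line. A test of the second kind is determined by the pair $(\varphi\alpha,K_b\chi)\in\Occ(\p{\varphi}\psi)$. So there are at most $2^\ell$ tests, and Lemma \ref{lem:tests} gives $C$ and $\mc{D}$.

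For an effective $\varphi\in\Phi$, form a reflexive model $\mc{R}_\varphi$ by adding to $\mc{M}^\varphi$ a new state $\ast$ with valuation $\nu$. For every agent, $\ast$ sees itself and those states $w_u$ of $\mc{M}^\varphi$ for which the $\mc{P}_\varphi$-cell of $u$ is in $\mc{D}$. No old state sees $\ast$. Hence the old states of $(\mc{R}_\varphi)^\alpha$ form the generated submodel $\mc{M}^{\varphi\alpha}$. If $(X(\mc{M}^{\varphi\alpha},\chi),\mc{P}_\varphi)$ is one of our tests, then (D1) and (D3) give
\begin{equation}\label{eq:real}
X(\mc{M}^{\varphi\alpha},\chi)\in\mc{D}
\quad\text{iff}\quad
\ast\text{ sees a state $w$ of $\mc{M}^{\varphi\alpha}$ with }\mc{M}^{\varphi\alpha},w\nVdash\chi .
\end{equation}

We show that $\mc{M}\rhd\theta$ for every line $\theta$, by induction along the proof. Lemma \ref{lem:virtual} covers all cases except an inference of $\p{\varphi}\psi$ from $\psi$ by (G!). If $\varphi$ is not effective, then $\mc{M}^\varphi=\mc{M}$, and the induction hypothesis $\mc{M}\rhd\psi$ gives $\mc{M}\rhd\p{\varphi}\psi$.

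Let $\varphi$ be effective. We claim that for all $(\alpha,\chi)\in\Occ(\psi)$ such that $\ast$ belongs to $(\mc{R}_\varphi)^\alpha$,
\[
\mc{M}^{\varphi\alpha}\rhd\chi\quad\text{iff}\quad(\mc{R}_\varphi)^\alpha,\ast\Vdash\chi .
\]
This is proved by induction on $\chi$. Variables and Boolean connectives are immediate. For $K_b\chi'$, the induction hypothesis deals with the loop at $\ast$, and (\ref{eq:real}) deals with the other successors. For $\p{\chi_1}\chi_2$, the two sides agree on $\chi_1$. If $\chi_1$ is false, both sides hold. If it is true, then $\ast$ belongs to $(\mc{R}_\varphi)^{\alpha\chi_1}$, and the induction hypothesis applies to $(\alpha\chi_1,\chi_2)$.

By soundness, $\mc{R}_\varphi,\ast\Vdash\psi$. The claim gives $\mc{M}^\varphi\rhd\psi$, and so $\mc{M}\rhd\p{\varphi}\psi$. This completes the induction. In particular $\mc{M}\rhd B_\ell$, contrary to Lemma \ref{lem:virtual}(4).

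(2) Suppose that there is a proof without (R6) with at most $2^\ell$ lines. Let $\Phi$ contain $\varphi$ for each line $\p{\varphi}\psi$ inferred by (G!), and for each (R5) axiom $\p{\varphi}K_b\chi\leftrightarrow(\varphi\to K_b\p{\varphi}\chi)$ in the proof. Apply Lemma \ref{lem:hide}. Take the tests of the (K) axioms, and the test $(X(\mc{M}^\varphi,\chi),\mc{P}_\varphi)$ for each such (R5) axiom with $\varphi$ effective. There is at most one test per line. Obtain $C$, $\mc{D}$ and the models $\mc{R}_\varphi$ as before.

Define $\rhd'\chi$ by the clauses for $\mc{M}\rhd\chi$, with the announcement clause changed to
\[
\rhd'\p{\varphi}\chi\quad\text{iff}\quad
\begin{cases}
\rhd'\varphi\text{ implies }\mc{R}_\varphi,\ast\Vdash\chi, &\text{if $\varphi\in\Phi$ and $\varphi$ is effective,}\\
\rhd'\varphi\text{ implies }\rhd'\chi, &\text{otherwise.}
\end{cases}
\]
Tautologies, (T), (K), (MP) and (GK) are treated as in Lemma \ref{lem:virtual}. Axioms (R1--4) hold because in either case $\chi$ is evaluated by a Boolean valuation extending $\nu$. A conclusion of (G!) holds by soundness in the first case, and by the induction hypothesis in the second.

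For an (R5) axiom of the proof we may assume $\rhd'\varphi$. If $\varphi$ is not effective, both sides say that $\rhd'\chi$ and $X(\mc{M},\chi)\notin\mc{D}$. If it is effective, then by (\ref{eq:X}) and (\ref{eq:real}) both sides say that $\mc{R}_\varphi,\ast\Vdash\chi$ and $X(\mc{M}^\varphi,\chi)\notin\mc{D}$.

Hence $\rhd'B_\ell$. As $B_\ell$ is announcement-free, this means $\mc{M}\rhd B_\ell$, again a contradiction. \qed
\end{proof}

\section{Elimination of announcement necessitation}

A single substitution can do the work of (G!), provided that every line is first relativized to a fresh variable. In this section $L$ is any of the seven base logics, unless stated otherwise.

\begin{defn}
For $\rho\in\mc{L}_\msf{EL}$ and $\chi\in\mc{L}_\msf{PAL}$, define $\chi^\rho\in\mc{L}_\msf{EL}$ as follows.\footnote{This is the usual reading of announcements as relativizations. Keeping track of subformulas together with the announcements governing them follows Lutz \cite{Lutz}.} The operation fixes variables and commutes with the Boolean connectives, and
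\[
(K_b\chi)^\rho=K_b(\rho\to\chi^\rho),\qquad(\p{\varphi}\chi)^\rho=\varphi^\rho\to\chi^{\rho\land\varphi^\rho}.
\]
\end{defn}

If the variable $r$ does not occur in $\chi$, then $\chi^\rho$ results from $\chi^r$ by substituting $\rho$ for $r$. Each pair in $\Occ(\chi)$ contributes $O(1)$ distinct subformulas to $\chi^r$.

\begin{lem}\label{lem:rel}
If $\varphi$ has an $H^!_L$-proof of size $s$, then $\varphi^\top$ has an $SF_L$-proof of size $s^{O(1)}$.
\end{lem}

\begin{proof}
Take a fresh variable $r$. We derive $r\to\theta^r$ for each line $\theta$, and finally substitute $\top$ for $r$.

For an axiom other than (R6), the formula $r\to\theta^r$ is an instance of one of finitely many theorems of $F_L$. For the modal axioms, this is because the models of $L$ are closed under restriction. For (R1--4) we get tautologies. For (R5) we use the equivalence of $K_b(r\land p\to q)$ and $K_b(r\to(p\to q))$.

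For (R6), the relativizations of $\p{\psi_1}\p{\psi_2}\chi$ and $\p{\psi_1\land\p{\psi_1}\psi_2}\chi$ are
\[
\xi_1\to(\xi_2\to\chi^{\rho_1})\quad\text{and}\quad\xi_1\land(\xi_1\to\xi_2)\to\chi^{\rho_2},
\]
where $\xi_1=\psi_1^r$, $\xi_2=\psi_2^{r\land\xi_1}$, $\rho_1=(r\land\xi_1)\land\xi_2$ and $\rho_2=r\land(\xi_1\land(\xi_1\to\xi_2))$. Since $\rho_1\leftrightarrow\rho_2$ is a tautology, replacement in $\chi^r$ gives their equivalence in $O(s)$ lines.

The rules (MP) and (GK) cost $O(1)$ lines. For an inference of $\p{\psi}\theta$ by (G!), substitute $r\land\psi^r$ for $r$ in $r\to\theta^r$. The result is propositionally equivalent to $r\to(\p{\psi}\theta)^r$. The whole construction has $O(s^2)$ distinct subformulas. \qed
\end{proof}

\begin{lem}\label{lem:back}
If $|\Occ(\varphi)|\le s$, then $\varphi\leftrightarrow\varphi^\top$ has an $H_L$-proof of size $s^{O(1)}$. If $\varphi$ is announcement-free, so is the proof.
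\end{lem}

\begin{proof}
Put $\rho_\epsilon=\top$ and $\rho_{\alpha\psi}=\rho_\alpha\land\psi^{\rho_\alpha}$. For nonempty lists, put $\overline{\psi}=\psi$ and $\overline{\alpha\psi}=\overline\alpha\land\p{\overline\alpha}\psi$. For $(\alpha,\chi)\in\Occ(\varphi)$ we derive
\[
\chi\leftrightarrow\chi^\top\ \text{ if }\alpha=\epsilon,\qquad
\p{\overline\alpha}\chi\leftrightarrow(\rho_\alpha\to\chi^{\rho_\alpha})\ \text{ otherwise}.
\]
We use induction on $\chi$, assuming in the second case that $\overline\alpha\leftrightarrow\rho_\alpha$ is already derived. If $\chi$ does not begin with an announcement, the step uses $F_L$ and, for $\alpha\ne\epsilon$, one of (R1--5). If $\chi=\p{\psi}\chi'$, the equivalence for $(\alpha,\psi)$ yields $\overline{\alpha\psi}\leftrightarrow\rho_{\alpha\psi}$. We then derive the equivalence for $(\alpha\psi,\chi')$ and conclude, using (R6) if $\alpha\ne\epsilon$.

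Each pair is treated once. It costs $O(1)$ lines and adds $O(s)$ pairs to the size. \qed
\end{proof}

\begin{cor}\label{cor:between}
Let $L\in\{\msf{K},\msf{KT}\}$. On announcement-free formulas and with respect to size, $SF_L$ polynomially simulates $H^!_L$, which polynomially simulates $F_L$. Each has exponential speed-up over the next.
\end{cor}

\begin{proof}
The first simulation follows from Lemmas \ref{lem:rel} and \ref{lem:back}, and the second is an inclusion. By the first simulation and Theorem \ref{thm:upper}, $A_\ell$ has an $SF_L$-proof of size $\ell^{O(1)}$. One more use of (Sub) gives $B_\ell$. Now apply Theorems \ref{thm:main} and \ref{thm:speed}. \qed
\end{proof}

For symmetric relations, substitution can itself be eliminated. The next proposition is due to Je\v{r}\'abek \cite{Jerabek09} for unimodal extensions of $\msf{KB}$. We include a proof for several agents.

\begin{prop}\label{prop:sym}
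Let $L\in\{\msf{KB},\msf{KTB},\msf{S5}\}$. A formula with an $SF_L$-proof of size $s$ has an $F_L$-proof of size $s^{O(1)}$.
\end{prop}

\begin{proof}
Let $E\chi=\chi\land\bigwedge_bK_b\chi$ and $\hat E=\neg E\neg$. By symmetry, $F_L$ proves $\chi\to E\hat E\chi$. Iterating, we get $\chi\to E^s\hat E^s\chi$ at polynomial cost.

Let the lines be $\theta_1,\ldots,\theta_t$, and put $\Theta_0=\top$ and $\Theta_j=\Theta_{j-1}\land\theta_j$. For each $j$ we find a substitution $\sigma_j$ and an $F_L$-derivation of polynomial size of $\Theta_j$ from the premise $\sigma_j(\Theta_{j-1})$, with (GK) allowed on all lines. If $\theta_j$ is not inferred by (Sub), the identity will do.

Suppose that $\theta_j=\sigma(\theta_i)$ with $i<j$. Put $\zeta=\hat E^s\neg\theta_j$. For the variables $p$ of $\theta_i$ let
\[
\sigma_j(p)=(\zeta\land\sigma(p))\lor(\neg\zeta\land p),
\]
and let $\sigma_j$ fix the others. By induction on the subformulas $\chi$ of $\theta_i$, we derive $E^d\zeta\to(\sigma_j(\chi)\leftrightarrow\sigma(\chi))$, where $d\le s$ is the modal depth of $\chi$. The premise gives $\sigma_j(\theta_i)$, and we have $\neg\theta_j\to E^s\zeta$. Hence $\neg\theta_j\to\theta_j$, and so $\theta_j$. Now (GK) gives $\neg\zeta$, and therefore $\sigma_j(p)\leftrightarrow p$. Replacement in the premise yields $\Theta_{j-1}$, and thus $\Theta_j$.

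Finally, let $\tau_t$ be the identity and $\tau_{j-1}=\tau_j\circ\sigma_j$. Applying $\tau_j$ to the $j$th derivation gives a derivation of $\tau_j(\Theta_j)$ from $\tau_{j-1}(\Theta_{j-1})$. These concatenate to a derivation of $\Theta_t$ from the trivial theorem $\tau_0(\top)$. Each of its subformulas is $\tau_j(\chi)$, for some $j$ and some subformula $\chi$ of the $j$th derivation or of a formula $\sigma_j(p)$ with $p$ among the variables used. So its size is polynomial. \qed
\end{proof}

\begin{thm}\label{thm:sym}
Let $L\in\{\msf{KB},\msf{KTB},\msf{S5}\}$. If $\varphi$ has an $H^!_L$-proof of size $s$, then it has an $H_L$-proof of size $s^{O(1)}$. If $\varphi$ is announcement-free, it has an $F_L$-proof of size $s^{O(1)}$.
\end{thm}

\begin{proof}
Lemma \ref{lem:rel} and Proposition \ref{prop:sym} give a small $F_L$-proof of $\varphi^\top$. Append the proof from Lemma \ref{lem:back}. \qed
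\end{proof}

\section{Conclusion, comparison and future research}

Whether announcements shorten proofs depends on both the axiomatization and the base logic. Over $\msf{K}$, $\msf{KT}$, $\msf{K4}$ and $\msf{S4}$, announcement necessitation gives an exponential saving that neither composition nor the sharing of subformulas can match. Over $\msf{K}$ and $\msf{KT}$, the resulting system still has an exponential lower bound and is exponentially weaker than substitution.

Wu et al.\ \cite{Wu} work over $\msf{S5}$, whereas the calculi in \cite{Balbiani,Nomura} are based on $\msf{K}$. Our results show that this choice matters for the size of Hilbert-style proofs. Theorem \ref{thm:sym} supports the negative answer of \cite{Wu} in a setting with modus ponens, reusable lemmas and announcement necessitation. It is a statement about size, and does not exclude a saving in length over $\msf{S5}$.

The lower bound in Theorem \ref{thm:speed} is a variant of those of Hrube\v{s} \cite{Hrubes07,Hrubes09}. Removing the assumptions $\Box p_v\lor\Box\neg p_v$ one at a time in Theorem \ref{thm:upper} is in the spirit of Je\v{r}\'abek's short substitution proofs \cite{Jerabek09}. The new point there is that deleting states suffices. Since $A_\ell$ is easy for $H^!_\msf{K}$, the earlier lower bounds do not carry over to that system as they stand.

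Theorem \ref{thm:main} rests on two further ingredients. Lemma \ref{lem:tests} extends the approximation method \cite{Razborov,AB}, in its formulation by families of sets \cite{Karchmer}, from binary unions to unions of cells of blind partitions. A different extension, to circuits with local oracles, is studied in \cite{KO}. Lemma \ref{lem:hide} makes every effective announcement from a given small set induce such a partition. Hiding a value in a sum is the standard device of secret sharing, and substituting parities for variables is a familiar way to obtain hard formulas for resolution \cite{BenSasson}. Here each parity has exponentially many summands, and the states carrying them are chosen according to the proof.

Several questions remain open. We have no lower bound for $H^!_L$ over $\msf{K4}$, $\msf{S4}$ or the symmetric logics. Over $\msf{K}$ and $\msf{KT}$, we do not know whether the number of lines must be exponential when (R6) and (G!) are both used. It would also be interesting to locate on this scale the necessitation rule for action models \cite{BMS}, and the deep inference system of \cite{LS}, whose rules apply inside the scope of announcements.

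\end{document}
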